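\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\def\*#1{\mathbf{#1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mB}{\mathcal{B}}

\begin{document}

\title{On the Global Optimality of NEAR-DGD for Nonconvex Submodular Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network that minimizes a sum of smooth nonconvex functions with NEAR-DGD, which alternates one local gradient step with a fixed number of consensus rounds. This method is known to reach approximate second order stationary points. We prove that for submodular objectives on sufficiently long paths, rings, grids and tori, it reaches approximate \emph{global} minimizers in polynomial time. Half of the nodes start at the lower corner of a box and half at the upper corner. No node has to start in a good basin, and no function values or injected noise are used. If the local functions coincide, then on a network of length $N$ the average optimality gap is $O(LD^2/\sqrt N)$ after $N$ iterations, where $L$ is the smoothness constant and $D$ is the diameter of the box. The bound does not depend on the dimension, and the total communication is at most of the order of one relaxation time of the network. We also obtain a polynomial bound for independent heterogeneous local functions, and exact convergence when the minimizer is well separated. Finally, we give a family of problems on which a constant number of nodes and iterations attains an accuracy that requires exponentially many random restarts of centralized gradient descent.
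\end{abstract}

\section{Introduction}
Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected, undirected network of $n$ nodes, and let node $i$ hold a smooth nonconvex function $f_i$. The goal of the nodes is to solve
\begin{equation}
\label{eq:prob}
\min_{x\in\R^p} f(x)=\sum_{i=1}^n f_i(x)
\end{equation}
by evaluating their own gradients and averaging vectors with their neighbors.

The basic algorithm of this kind is Distributed Gradient Descent (DGD)~\cite{nedic}. For nonconvex problems, DGD and its relatives approach critical points~\cite{zeng} and avoid strict saddles~\cite{daneshmand,swenson_local}. NEAR-DGD~\cite{berahas} makes the number $t$ of consensus rounds per gradient step a parameter. Iakovidou and Wei~\cite{iakovidou} found a Lyapunov function $\mL_t$ for this method and proved almost sure convergence to its second order stationary points, which approach those of $f$ as $t\to\infty$. In all of these results the network is meant to imitate centralized gradient descent, and the value of the local minimum that is reached is not controlled.

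Global guarantees have needed something more. Zhu et al.~\cite{zhu} treat a problem that has no spurious local minima. Distributed annealing~\cite{swenson_anneal} injects Gaussian noise and converges asymptotically in probability. Decentralized consensus-based optimization~\cite{bellavia} weights particles by their function values. There is also experimental evidence that coupling several local searches can improve on independent restarts~\cite{suykens}. Any polynomial guarantee must use some structure, since general smooth functions require a number of queries exponential in $p$~\cite{nemirovski}.

The structure we use is \emph{submodularity}, meaning that the mixed second derivatives are nonpositive~\cite{topkis}. The sign of the diagonal of the Hessian is unrestricted, and there may be exponentially many spurious local minima. The class contains separable nonconvex losses with convex penalties on differences, as well as smooth encodings of minimum cut. Submodular functions can be minimized in polynomial time through a convex extension~\cite{bach,axelrod}, and distributed algorithms have been built on this idea~\cite{jaleel,testa}. These are special-purpose methods, which sort variables and query function values.

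The work closest to ours comes from coding theory. After a change of variables, NEAR-DGD on a path has the form of a spatially coupled recursion~\cite{kudekar}. Yedla et al.~\cite{yedla,yedla_vec} showed by a shift argument that the fixed points of monotone recursions of this form are governed by the global minimum of a potential. Their theorems bound the fixed points from one side, for identical sites and clamped boundary values. We borrow the idea of shifting the profile. We also borrow the use of localized energies and moving frames from reaction--diffusion theory~\cite{fife,risler}. Our Lemma~\ref{lem:onesided} is analogous to the preservation of outward minimality under mean curvature flow~\cite{dephilippis}.

\subsection{Contributions}
We show that the algorithm analyzed in~\cite{iakovidou}, with a constant steplength and a constant $t$, is a polynomial time global optimization method for submodular objectives on long, layered networks. To our knowledge, this is the first such guarantee for a method that uses only gradient steps and linear averaging, on a class with exponentially many spurious minima.

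Theorem~\ref{thm:hom} treats identical local functions. Accuracy $\epsilon$ is reached with network length and iteration count both of order $(LD^2/\epsilon)^2$, in any dimension. It assumes no strict saddle, Kurdyka--\L ojasiewicz or growth condition, and no node is clamped. Theorem~\ref{thm:het} treats independent heterogeneous functions, and Corollary~\ref{cor:exact} gives exact convergence. Proposition~\ref{prop:sep} shows that the network does more than select the best of several gradient descent runs, and that the effect is lost as $t\to\infty$.

The proof starts from a classical fact: a point minimizes a submodular function if no smaller point and no larger point is better. The lower corner of a box has the first property and the upper corner has the second. We show that gradient steps preserve each property, up to the \emph{square} of any error in the step. Seen through a window that slides along the network, NEAR-DGD is an inexact gradient method for a localized version of $\mL_t$. Each property is therefore carried from its own half of the network to every window, where the two combine to give global optimality.

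\subsection{Notation}
Vector inequalities and absolute values are coordinatewise. We write $u\wedge v$ and $u\vee v$ for the coordinatewise minimum and maximum, and $u_\pm=(\pm u)\vee0$. Boldface $\*x$ stacks the local vectors $x_1,\dots,x_n\in\R^p$, and $\bar x$ is their mean. An $n\times n$ matrix acts on such stacks blockwise, so we omit the factor $\otimes I_p$. The entries of $\*W^t$ are $w^t_{ij}$, and $\*M=1_n1_n'/n$. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Organization}
Section~\ref{sec:method} states the assumptions and the method. Section~\ref{sec:analysis} proves the main results. Section~\ref{sec:examples} gives examples and a comparison with gradient descent, and Section~\ref{sec:conclusion} concludes.

\section{The NEAR-DGD method}
\label{sec:method}
We begin with two conditions on the network.

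\begin{assum}\textbf{(Consensus matrix)}
\label{as:W}
The matrix $\*W$ is symmetric, doubly stochastic and positive definite, and its positive off-diagonal entries correspond to the edges of $\mathcal G$. Its second largest eigenvalue is denoted by $\beta$.
\end{assum}

\begin{assum}\textbf{(Layered network)}
\label{as:layer}
For some multiple $N$ of $8$ and some $\omega\in(0,1/4)$, a map $\kappa:\mathcal V\to\{1,\dots,N\}$ splits the nodes into layers of equal size, and
\[
\sum_{j:\kappa(j)=l}w_{ij}=[\*P]_{\kappa(i),l}\quad\text{for all } i,l.
\]
Here $\*P=I_N-\omega\*L_N$, and $\*L_N$ is the Laplacian of the path on $N$ vertices.
\end{assum}

With a small enough weight $\omega$ on every edge, these assumptions hold for a path of $N$ nodes and for a ring of $2N$ nodes folded in two. They also hold for the Cartesian product of either with any connected graph, and hence for grids and tori.

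Next, fix a box $\mB=\{x:a\le x\le b\}$ with $a<b$, and let $D=\|b-a\|$.

\begin{assum}\textbf{(Smooth submodular functions)}
\label{as:sub}
Each $f_i$ is $\mathcal C^2$ near $\mB$. On $\mB$, the Hessian $\nabla^2f_i$ has spectral norm at most $L$ and nonpositive off-diagonal entries.
\end{assum}

\begin{assum}\textbf{(Confining box)}
\label{as:box}
For every $i$, we have $\nabla f_i(a)\le0\le\nabla f_i(b)$.
\end{assum}

Assumptions~\ref{as:W}--\ref{as:box} are in force throughout. The last one takes the place of coercivity. All minima below are taken over $\mB$, so they solve Problem~\eqref{eq:prob} whenever $\mB$ contains one of its solutions. We will use the following fact~\cite{topkis}: a $\mathcal C^2$ function $E$ on a box with nonpositive mixed second derivatives satisfies
\begin{equation}
\label{eq:lattice}
E(u\wedge v)+E(u\vee v)\le E(u)+E(v).
\end{equation}

\subsection{The iteration}
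Let $0<\alpha<1/L$, let $T_i(x)=x-\alpha\nabla f_i(x)$, and let $\*T$ apply $T_i$ to the $i^{th}$ block. For a fixed even $t$, the NEAR-DGD$^t$ iterates are
\begin{equation}
\label{eq:near}
\*x_k=\*W^t\*y_k,\qquad \*y_{k+1}=\*T(\*x_k).
\end{equation}
We use the initial point
\begin{equation}
\label{eq:init}
y_{i,0}=\begin{cases}a,&\kappa(i)\le N/2,\\ b,&\kappa(i)>N/2.\end{cases}
\end{equation}
Our bounds are expressed through
\[
\rho=\alpha L,\qquad \Lambda=\frac{D^2}{\alpha(1-\rho)},\qquad r=\sqrt{\omega t}.
\]
For $\alpha=1/(2L)$ we have $\Lambda=4LD^2$. The radius $r$ measures how many layers are averaged in one iteration. Throughout Section~\ref{sec:analysis} we assume that $1\le r\le N$.

\section{Convergence Analysis}
\label{sec:analysis}
It is convenient to observe the method halfway through its consensus rounds. Let $\*Q=\*W^{t/2}$, with entries $q_{ij}$, and let $\*z_k=\*Q\*y_k$. Then
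\[
\*x_k=\*Q\*z_k,\qquad \*z_{k+1}=\*Q\*T(\*Q\*z_k).
\]
For $\*z\in\mB^n$ and $\*x=\*Q\*z$, define
\begin{equation}
\label{eq:local}
\ell_i(\*z)=f_i(x_i)+\frac1{2\alpha}\sum_jq_{ij}\|z_j-x_i\|^2 .
\end{equation}
These terms add up to the Lyapunov function of~\cite{iakovidou},
\[
\mL_t(\*y_k)=\sum_if_i(x_{i,k})+\frac{\|\*z_k\|^2-\|\*x_k\|^2}{2\alpha}=\sum_i\ell_i(\*z_k).
\]

\begin{lem}\textbf{(Order and invariance)}
\label{lem:order}
Each $T_i$ is order preserving and $2$-Lipschitz on $\mB$, and maps $\mB$ into itself. All iterates lie in $\mB^n$. If $F$ satisfies Assumptions~\ref{as:sub} and~\ref{as:box}, then its minimizers over $\mB$ are critical points, and $\max_\mB F-\min_\mB F\le LD^2/2$.
\end{lem}
\begin{proof}
The Jacobian $I-\alpha\nabla^2f_i$ has nonnegative entries and norm at most $2$. Hence $a\le T_i(a)\le T_i(x)\le T_i(b)\le b$ for $x\in\mB$. Averaging also preserves $\mB$. A gradient step on $F$ stays in $\mB$ and strictly decreases $F$ at a noncritical point, so minimizers are critical. The last claim then follows from $L$-smoothness.
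\end{proof}

\subsection{One-sided optimality}
We first work with an arbitrary box $[\underline z,\overline z]$ and an inner product $\langle u,v\rangle_\mu=\sum_c\mu_cu_cv_c$ with positive weights.

\begin{defi}\textbf{(Admissible functions and one-sided gaps)}
A $\mathcal C^2$ function $E$ on $[\underline z,\overline z]$ is admissible if its mixed second derivatives are nonpositive and
\[
-\rho\|h\|_\mu^2\le h'\nabla^2E(z)h\le\|h\|^2_\mu\quad\text{for all }z,h.
\]
Its lower and upper gaps are
\begin{align*}
\Delta^-(z)&=E(z)-\min_{\underline z\le v\le z}E(v),\\
\Delta^+(z)&=E(z)-\min_{z\le v\le\overline z}E(v).
\end{align*}
We write $G$ for the gradient of $E$ with respect to $\langle\cdot,\cdot\rangle_\mu$.
\end{defi}

Part $(iii)$ of the next Lemma is the main tool of the paper.

\begin{lem}\textbf{(Stability of one-sided gaps)}
\label{lem:onesided}
Let $E$ be admissible, and let $z,\hat z$ be any two points of the box.

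$(i)$ We have $E(z)-\min E\le\Delta^-(z)+\Delta^+(z)$.

$(ii)$ If $G(\underline z)\le0\le G(\overline z)$, then $\Delta^-(z)\le\frac12\|z-\underline z\|_\mu^2$ and $\Delta^+(z)\le\frac12\|z-\overline z\|^2_\mu$.

$(iii)$ If $\hat z=z-G(z)+e$, then
\[
\Delta^\pm(\hat z)\le\Delta^\pm(z)+\frac{\|e\|_\mu^2}{1-\rho}.
\]
\end{lem}
\begin{proof}
We omit the subscript $\mu$. Admissibility has three consequences. First,
\begin{equation}
\label{eq:desc}
E(z+h)\le E(z)+\langle G(z),h\rangle+\tfrac12\|h\|^2 .
\end{equation}
Second, the Jacobian of $z\mapsto z-G(z)$ has nonnegative entries, so
\begin{equation}
\label{eq:mono}
G(z+h)\le G(z)+h\quad\text{for }h\ge0 .
\end{equation}
Third, the Jacobian of $G$ is self-adjoint with spectrum in $[-\rho,1]$. Thus $z\mapsto G(z)-\frac{1-\rho}2z$ is $\frac{1+\rho}2$-Lipschitz, and whenever $\langle d,h\rangle=0$,
\begin{equation}
\label{eq:cross}
\langle G(z-d)-G(z),h\rangle\le\tfrac{1+\rho}{2}\|d\|\|h\| .
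\end{equation}

$(i)$ By~\eqref{eq:lattice}, for every $v$ we have
\[
E(z)-E(v)\le[E(z)-E(z\wedge v)]+[E(z)-E(z\vee v)].
\]

In the remaining parts it suffices to treat $\Delta^-$, because the substitution $z\mapsto-z$ preserves admissibility and exchanges the two gaps.

$(ii)$ For $\underline z\le v\le z$, relation~\eqref{eq:mono} gives $G(v)\le v-\underline z$. By~\eqref{eq:desc},
\[
E(z)-E(v)\le\langle v-\underline z,z-v\rangle+\tfrac12\|z-v\|^2\le\tfrac12\|z-\underline z\|^2 .
\]

$(iii)$ Fix $v$ with $\underline z\le v\le\hat z$, and set
\[
u=\hat z-z,\quad d=u_-,\quad s=z\wedge\hat z,\quad h=\hat z-(v\vee s).
\]
Then $s=z-d$ and $s\le v\vee s\le\hat z=s+u_+$. It follows that $0\le h\le u_+$, so $h$ and $d$ have disjoint supports. Applying~\eqref{eq:lattice} to $v$ and $s$ gives
\begin{equation}
\label{eq:three}
\begin{split}
E(\hat z)-E(v)\le{}&[E(z)-E(v\wedge s)]+[E(s)-E(z)]\\
&+[E(\hat z)-E(v\vee s)].
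\end{split}
\end{equation}
The first bracket is at most $\Delta^-(z)$. Since $G(z)=e-u$ and $\langle u,d\rangle=-\|d\|^2$, relation~\eqref{eq:desc} bounds the second bracket by
\[
-\langle G(z),d\rangle+\tfrac12\|d\|^2=-\langle e,d\rangle-\tfrac12\|d\|^2 .
\]
For the third bracket, relation~\eqref{eq:mono} gives $G(v\vee s)\le G(s)+u_+-h$. Moreover, $\langle G(z)+u_+,h\rangle=\langle e+d,h\rangle=\langle e,h\rangle$. Using~\eqref{eq:desc}, $h\ge0$ and~\eqref{eq:cross}, we obtain
\begin{align*}
E(\hat z)-E(v\vee s)&\le\langle G(s)+u_+,h\rangle-\tfrac12\|h\|^2\\
&\le\langle e,h\rangle+\tfrac{1+\rho}2\|d\|\|h\|-\tfrac12\|h\|^2 .
\end{align*}
Because $2\|d\|\|h\|\le\|d\|^2+\|h\|^2=\|h-d\|^2$, the last two brackets of~\eqref{eq:three} add up to at most
\[
\langle e,h-d\rangle-\frac{1-\rho}4\|h-d\|^2\le\frac{\|e\|^2}{1-\rho}.
\]
Maximizing over $v$ proves the claim.
\end{proof}

We now localize $\mL_t$. For a window $\phi:\mathcal V\to[0,1]$, let
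\begin{gather*}
E_\phi(\*z)=\alpha\sum_i\phi_i^2\ell_i(\*z),\qquad \mu_j=\sum_iq_{ji}\phi_i^2\le1,\\
\Gamma(\phi)=\sum_{i,j}w^t_{ij}(\phi_i-\phi_j)^2,
\end{gather*}
and use the norm $\|\*h\|_\mu^2=\sum_j\mu_j\|h_j\|^2$. The function $E_\phi$ does not depend on the blocks with $\mu_j=0$, and we discard those blocks.

\begin{lem}\textbf{(Localization)}
\label{lem:loc}
The function $E_\phi$ is admissible on $\mB^n$, and the following hold.

$(i)$ If $\*y=\*T(\*Q\*z)$, then $\*Q\*y=\*z-G(\*z)+\*e$, where
\[
\|\*e\|_\mu^2\le\sum_{i,j}w^t_{ij}(\phi_i-\phi_j)^2\|y_i-y_j\|^2\le D^2\Gamma(\phi).
\]

$(ii)$ If $y_{i,0}=a$ wherever $\phi_i>0$, then $\Delta^-(\*z_0)\le D^2\Gamma(\phi)/2$. The same holds with $b$ and $\Delta^+$.

$(iii)$ The sequence $\{\mL_t(\*y_k)\}$ is nonincreasing.
\end{lem}
\begin{proof}
With $\*x=\*Q\*z$, expanding~\eqref{eq:local} gives
\[
E_\phi(\*z)=\tfrac12\|\*z\|^2_\mu-\sum_i\phi_i^2\left(\tfrac12\|x_i\|^2-\alpha f_i(x_i)\right).
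\]
The matrices $I-\alpha\nabla^2f_i$ have nonnegative entries and spectrum in $[0,1+\rho]$. The entries of $\*Q$ are nonnegative, and $\sum_i\phi_i^2\|(\*Q\*h)_i\|^2\le\|\*h\|_\mu^2$ by Jensen's inequality. Admissibility follows. The gradient is
\begin{equation}
\label{eq:G}
G(\*z)_j=z_j-\mu_j^{-1}\sum_iq_{ji}\phi_i^2T_i(x_i).
\end{equation}

$(i)$ By~\eqref{eq:G},
\[
\mu_je_j=-\frac12\sum_{i,i'}q_{ji}q_{ji'}(\phi_i^2-\phi_{i'}^2)(y_i-y_{i'}).
\]
Since $\sum_{i,i'}q_{ji}q_{ji'}(\phi_i+\phi_{i'})^2\le4\mu_j$, the Cauchy--Schwarz inequality yields
\[
\mu_j\|e_j\|^2\le\sum_{i,i'}q_{ji}q_{ji'}(\phi_i-\phi_{i'})^2\|y_i-y_{i'}\|^2 .
\]
We sum over $j$ and use $\*Q^2=\*W^t$.

$(ii)$ Since $T_i(a)\ge a$ and $T_i(b)\le b$, formula~\eqref{eq:G} shows that Lemma~\ref{lem:onesided}$(ii)$ applies. By Jensen's inequality,
\[
\sum_j\mu_j\|z_{j,0}-a\|^2\le\sum_{i,j}\phi_i^2w^t_{ij}\|y_{j,0}-a\|^2\le D^2\Gamma(\phi),
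\]
because $\phi_j=0$ in every nonzero term of the middle sum. The other case is symmetric.

$(iii)$ For $\phi\equiv1$ we have $\*e=0$, so the claim follows from~\eqref{eq:desc}. This is the descent property of~\cite[Lemma~III.2]{iakovidou}.
\end{proof}

\subsection{Global optimality for identical local functions}
In this subsection $f_i=F$ for all $i$, and $F^\star=\min_\mB F$. By Assumption~\ref{as:layer}, the iterates are then constant on each layer, and their values on the layers follow~\eqref{eq:near} with $\*P$ in place of $\*W$. In particular, $\mL_t(\*y_k)/n$ is the same for all networks with the same $N$ and $\omega$.

We may therefore work on the ring $\T=\mathbb Z/2N\mathbb Z$ with edge weights $\omega$ and layers $\kappa(l)=\kappa(1-l)=l$ for $1\le l\le N$. On $\T$ the iteration commutes with translations. Let $J(\*u)=\sum_{l\in\T}\|u_{l+1}-u_l\|^2$. By the triangle inequality, for every integer $v$,
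\begin{equation}
\label{eq:shift}
\sum_{l\in\T}\|u_{l+v}-u_l\|^2\le v^2J(\*u).
\end{equation}

\begin{lem}\textbf{(Slow variation)}
\label{lem:slow}
On $\T$, the entries of $\*Q$ are at most $2/r$. For all $k\ge0$,
\[
J(\*z_k)\le8D^2/r,\qquad J(\*y_{k+1})\le32D^2/r .
\]
\end{lem}
\begin{proof}
The eigenvalues of $\*W$ are $1-4\omega\sin^2(\pi j/2N)$ for $-N<j\le N$, and they lie in $[0,e^{-4\omega j^2/N^2}]$. By Fourier inversion, each entry of $\*Q$ is at most
\[
\frac1{2N}\sum_{j\in\mathbb Z}e^{-2r^2j^2/N^2}\le\frac1{2N}\Big(1+\frac Nr\sqrt{\frac\pi2}\Big)\le\frac2r .
\]

The matrix $\*P$ maps a sequence with increments $d_l$ to one with increments $\omega d_{l-1}+(1-2\omega)d_l+\omega d_{l+1}$, where $d_0=d_N=0$. It therefore preserves nondecreasing sequences. So does $\*T$, by Lemma~\ref{lem:order}. Hence~\eqref{eq:init} implies that $y_{1,k}\le\dots\le y_{N,k}$ for every $k$.

Fix a coordinate $c$ and let $D_c=b_c-a_c$. The increments of this coordinate of $\*y_k$ around $\T$ have $l_1$-norm at most $2D_c$. Those of $\*z_k$ are obtained by applying $\*Q$, so they have $l_1$-norm at most $2D_c$ and $l_\infty$-norm at most $4D_c/r$. Multiplying these bounds and summing over $c$ proves the first inequality. Finally, $J(\*y_{k+1})\le4J(\*x_k)\le4J(\*z_k)$.
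\end{proof}

\begin{thm}\textbf{(Global optimality)}
\label{thm:hom}
Suppose that $f_i=F$ for all $i$. For every $k\ge1$, the iterates~\eqref{eq:near}--\eqref{eq:init} satisfy
\begin{equation}
\label{eq:main}
\begin{split}
\frac1n\sum_{i=1}^nF(x_{i,k})-F^\star&\le\frac1n\mL_t(\*y_k)-F^\star\\
&\le C\Lambda\Big(\frac N{rk}+\frac rN+\frac1r\Big).
\end{split}
\end{equation}
In particular, if $\alpha=1/(2L)$ and $t=2\lceil N/(2\omega)\rceil$, then for all $k\ge N$,
\[
\frac1n\sum_{i=1}^nF(x_{i,k})-F^\star\le\frac{CLD^2}{\sqrt N}.
\]
\end{thm}
\begin{proof}
The first inequality in~\eqref{eq:main} follows from~\eqref{eq:local}. For the second, we work on $\T$ with the window
\[
\phi_l=(1-4|l|/N)_+,\qquad -N<l\le N .
\]
It is $(4/N)$-Lipschitz on $\T$, and $\sum_l\phi_l^2\ge N/16$. Let $S$ be a sum of $t$ independent steps, each equal to $+1$ or $-1$ with probability $\omega$ and to $0$ otherwise. Then $(\*W^t\*u)_l=\Ex u_{l+S}$, and
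\[
\Ex S^2=2r^2,\qquad \Ex S^4\le2r^2+12r^4\le14r^4 .
\]
In particular, $\Gamma(\phi)\le64r^2/N$.

Fix $K\ge1$ and a target node $l^\star\in\T$. Choose positions $l_0=0,l_1,\dots,l_K=l^\star$ along a shortest arc, with steps $v_k=l_{k+1}-l_k$ of size at most $\lceil N/K\rceil$. Since $\sum_k|v_k|\le N$, we have
\[
\sum_{k<K}v_k^2\le N^2/K+N .
\]
Let $\tilde{\*z}_k$ be the translate of $\*z_k$ with blocks $\tilde z_{l,k}=z_{l+l_k,k}$.

One iteration of the method maps $\tilde{\*z}_k$ to the translate of $\*z_{k+1}$ by $l_k$. By Lemma~\ref{lem:loc}$(i)$, relation~\eqref{eq:shift} and Lemma~\ref{lem:slow}, this is a gradient step on $E_\phi$ whose error has squared $\mu$-norm at most
\begin{align*}
&\frac{16}{N^2}\Ex\Big[S^2\sum_l\|y_{l+S,k+1}-y_{l,k+1}\|^2\Big]\\
&\qquad\le\frac{16}{N^2}\,\Ex[S^4]\,J(\*y_{k+1})\le\frac{CD^2r^3}{N^2}.
\end{align*}
A further translation by $v_k$ gives $\tilde{\*z}_{k+1}$. It adds an error of squared $\mu$-norm at most $v_k^2J(\*z_{k+1})\le8D^2v_k^2/r$. Therefore $\tilde{\*z}_{k+1}=\tilde{\*z}_k-G(\tilde{\*z}_k)+\*e_k$, where
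\[
\|\*e_k\|_\mu^2\le CD^2\Big(\frac{r^3}{N^2}+\frac{v_k^2}r\Big).
\]

At time $0$ the window contains only nodes initialized at $a$. Lemma~\ref{lem:loc}$(ii)$ and $K$ applications of Lemma~\ref{lem:onesided}$(iii)$ give $\Delta^-(\tilde{\*z}_K)\le C\alpha\Lambda N\delta$, where
\[
\delta=\frac{r^2}{N^2}+\frac{Kr^3}{N^3}+\frac N{rK}+\frac1r .
\]
We repeat the argument with $l_0=N$ and the same target. The window then initially contains only nodes initialized at $b$, and the final translate $\tilde{\*z}_K$ is unchanged. Hence $\Delta^+(\tilde{\*z}_K)\le C\alpha\Lambda N\delta$ as well.

By~\eqref{eq:local}, the minimum of $E_\phi$ is $\alpha F^\star\sum_l\phi_l^2$, attained when all blocks equal a minimizer of $F$. Lemma~\ref{lem:onesided}$(i)$ now yields
\[
\sum_l\phi_l^2\big(\ell_{l+l^\star}(\*z_K)-F^\star\big)\le C\Lambda N\delta .
\]
Averaging over $l^\star\in\T$ and dividing by $\sum_l\phi_l^2\ge N/16$, we obtain $\mL_t(\*y_K)/n-F^\star\le C\Lambda\delta$.

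Given $k$, take $K=\min\{k,\lceil N^2/r^2\rceil\}$. Then $Kr^3/N^3\le2r/N$ and $N/(rK)\le N/(rk)+r/N$. Since $\mL_t(\*y_k)\le\mL_t(\*y_K)$ by Lemma~\ref{lem:loc}$(iii)$, this proves~\eqref{eq:main}. The stated choice of $t$ gives $N\le r^2\le N+1$, from which the last claim follows.
\end{proof}

The eigenvalues of $\*P$ are eigenvalues of $\*W$, so $1-\beta\le\pi^2\omega/N^2$. The first $N$ iterations in Theorem~\ref{thm:hom} thus use $O(1/(1-\beta))$ consensus rounds \emph{in total}. This is the order of the number of rounds that $\*W$ needs to halve a worst-case disagreement.

\subsection{Heterogeneous local functions}
We now let the local functions differ, as they do when each node draws its own data. The iteration no longer commutes with translations, and the iterates need not be ordered along the layers.

\begin{assum}\textbf{(Independent data)}
\label{as:iid}
The functions $f_1,\dots,f_n$ are independent. There are a deterministic function $F$ satisfying Assumption~\ref{as:sub} and a vector $\sigma\ge0$ in $\R^p$ such that, on $\mB$,
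\[
\Ex\nabla f_i=\nabla F,\qquad|\nabla f_i-\nabla F|\le\sigma .
\]
Moreover, $\nabla F(a)\le-\sigma$ and $\nabla F(b)\ge\sigma$.
\end{assum}

The last condition implies Assumption~\ref{as:box}. It also gives $2\|\sigma\|\le\|\nabla F(b)-\nabla F(a)\|\le LD$. Additive constants affect neither the iterates nor the optimality gaps, so we normalize $f_i(a)=F(a)=0$. The functions $g_i=f_i-F$ are then centered and $\|\sigma\|$-Lipschitz, and $|g_i|\le\|\sigma\|D$ on $\mB$. We keep the notation $F^\star=\min_\mB F$.

Define the effective neighborhood size $n_t$ by
\[
\frac1{n_t}=\max_jw^t_{jj}=\max_j\sum_iq_{ij}^2 .
\]
Then $r/4\le n_t\le n$. Indeed, $w^t_{jj}$ is at most an entry of $\*P^t$, which is a sum of two entries of $\*W^t$ on $\T$, and Lemma~\ref{lem:slow} applies.

\begin{lem}\textbf{(Uniform deviation)}
\label{lem:dev}
For $\*A\in\{\*Q,\*M\}$, let
\[
U(\*A)=\sup_{\*z\in\mB^n}\Big|\frac1n\sum_ig_i\big((\*A\*z)_i\big)\Big| .
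\]
Then $\Ex U(\*A)\le C\|\sigma\|D\sqrt{p/n_t}$.
\end{lem}
\begin{proof}
Let $\xi_i$ and $\xi_{ic}$ be independent uniform signs. The vector contraction inequality~\cite{maurer} states that, for $\|\sigma\|$-Lipschitz functions $g_i$ and suprema over a fixed bounded set of stacks $\*x$,
\[
\Ex_\xi\sup_{\*x}\sum_i\xi_ig_i(x_i)\le\sqrt2\|\sigma\|\,\Ex_\xi\sup_{\*x}\sum_{i,c}\xi_{ic}[x_i]_c .
\]
For the set $\{\*A\*z:\*z\in\mB^n\}$, the last expectation equals
\[
\sum_{j,c}\frac{b_c-a_c}2\,\Ex\Big|\sum_i[\*A]_{ij}\xi_{ic}\Big|\le\frac{nD}2\sqrt{\frac p{n_t}} .
\]
The suprema of $\pm\sum_ig_i((\*A\*z)_i)$ are both nonnegative, because $g_i(a)=0$. Hence $nU(\*A)$ is at most their sum. By symmetrization, each has expectation at most $2\Ex\sup_{\*x}\sum_i\xi_ig_i(x_i)$, which proves the claim.
\end{proof}

\begin{thm}\textbf{(Global optimality with heterogeneous data)}
\label{thm:het}
Suppose that Assumption~\ref{as:iid} holds, and let $H$ be either $F$ or the normalized objective $f/n$ of Problem~\eqref{eq:prob}. For every $K\ge1$,
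\[
\Ex\Big[\sup_{k\ge K}\frac1n\sum_{i=1}^nH(x_{i,k})-\min_\mB H\Big]\le\epsilon_K,
\]
where
\begin{align*}
\epsilon_K={}&C\Lambda\Big(\frac N{rK}+\frac{r\sqrt K}N+\frac1r\Big)\\
&+C\|\sigma\|D\sqrt{\frac{p+\log(nK)}{n_t}} .
\end{align*}
In particular, if $K=\lceil N^{4/5}\rceil$ and $t=2\lceil K/(2\omega)\rceil$, then
\[
\epsilon_K\le C\big(\Lambda+\|\sigma\|D\sqrt{p+\log n}\big)N^{-1/5}.
\]
\end{thm}
\begin{proof}
\emph{Step 1: two deterministic trajectories enclose the iterates.} Let
\begin{gather*}
\theta=\min\Big\{1,\sqrt{2\log(4n^2Kp)/n_t}\Big\}\ge n^{-1/2},\\
F^\pm(x)=F(x)\mp\theta\langle\sigma,x-a\rangle .
\end{gather*}
Both $F^\pm$ satisfy Assumptions~\ref{as:sub} and~\ref{as:box}, and $|F^\pm-F|\le\theta\|\sigma\|D$ on $\mB$. Let $\*x_k^\pm$ and $\*z_k^\pm$ be the iterates obtained from~\eqref{eq:init} when every node holds $F^\pm$. They do not depend on the $f_i$.

Let $\mathcal A$ be the event that
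\[
\Big|\sum_iq_{ji}\nabla g_i(x^\pm_{i,k})\Big|\le\theta\sigma
\]
for both signs, all nodes $j$ and all $k<K$. If $\theta=1$, then $\mathcal A$ always holds. Otherwise, Hoeffding's inequality and a union bound give
\[
\mathbb P(\mathcal A^c)\le4nKp\,e^{-\theta^2n_t/2}=1/n .
\]
On $\mathcal A$, if $\*z_k\ge\*z_k^-$ for some $k<K$, then order preservation gives $\*z_{k+1}\ge\*Q\*T(\*x_k^-)\ge\*z^-_{k+1}$. The upper bound is symmetric. By induction,
\begin{equation}
\label{eq:sandwich}
\*z_K^-\le\*z_K\le\*z_K^+\quad\text{on }\mathcal A .
\end{equation}

\emph{Step 2: each half of the network keeps its one-sided optimality.} Let $m=r\sqrt K\ge1$, and define the fixed windows
\[
\phi_i^\pm=\min\big\{1,(\kappa(i)-N/2)_\pm/m\big\}.
\]
Their increments between adjacent layers have size at most $1/m$ and total size at most $1$. Since $I-\*W^t\preceq t(I-\*W)$, both windows satisfy
\[
\Gamma(\phi)=2\phi'(I-\*W^t)\phi\le2t\,\phi'(I-\*W)\phi\le\frac{2r^2n}{Nm}.
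\]
We apply Lemmas~\ref{lem:loc} and~\ref{lem:onesided}$(iii)$ with the actual functions $f_i$. They show that the lower gap of $E_{\phi^-}$ and the upper gap of $E_{\phi^+}$ at $\*z_K$ are each at most
\[
\Big(\frac12+\frac K{1-\rho}\Big)D^2\,\frac{2r^2n}{Nm}\le\frac{3\alpha\Lambda nm}N .
\]
By~\eqref{eq:sandwich}, the points $\*z_K^-$ and $\*z_K^+$ are competitors in these two gaps. Hence, on $\mathcal A$,
\begin{equation}
\label{eq:halves}
\sum_i(\phi_i^\pm)^2\ell_i(\*z_K)\le\sum_i(\phi_i^\pm)^2\ell_i(\*z_K^\pm)+\frac{3\Lambda nm}N .
\end{equation}

\emph{Step 3: a bound on the Lyapunov function.} Let $\ell_i^\pm$ be given by~\eqref{eq:local} with $F^\pm$ in place of $f_i$. Then
\begin{align*}
\ell_i(\*z_K^\pm)-F^\star\le{}&\big[\ell_i^\pm(\*z_K^\pm)-\min_\mB F^\pm\big]\\
&+2\theta\|\sigma\|D+g_i(x_{i,K}^\pm).
\end{align*}
The brackets are nonnegative, and Theorem~\ref{thm:hom} bounds their average. The sums $R^\pm=\frac1n\sum_i(\phi_i^\pm)^2g_i(x^\pm_{i,K})$ have independent centered terms, so $\Ex|R^\pm|\le\|\sigma\|D/\sqrt n\le\theta\|\sigma\|D$.

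The remaining weight $1-(\phi_i^-)^2-(\phi_i^+)^2$ lies in $[0,1]$ and is nonzero on at most $3m$ layers. On these layers we use
\[
\ell_i(\*z_K)-F^\star\le\frac{LD^2}2+\|\sigma\|D+\frac{D^2}{2\alpha}\le2\Lambda .
\]
Combining these estimates with~\eqref{eq:halves} and $r\le m$, we obtain on $\mathcal A$
\begin{equation}
\label{eq:Lbound}
\begin{split}
\frac1n\mL_t(\*y_K)-F^\star\le{}&C\Lambda\Big(\frac N{rK}+\frac mN+\frac1r\Big)\\
&+2\theta\|\sigma\|D+|R^-|+|R^+| .
\end{split}
\end{equation}

\emph{Step 4: from the Lyapunov function to the objective.} For all $k\ge K$, Lemma~\ref{lem:loc}$(iii)$ gives
\begin{align*}
\frac1n\sum_iF(x_{i,k})&\le\frac1n\sum_if_i(x_{i,k})+U(\*Q)\\
&\le\frac1n\mL_t(\*y_K)+U(\*Q).
\end{align*}
On $\mathcal A^c$ the optimality gap is at most $LD^2/2\le\Lambda$, which contributes at most $\Lambda/n\le\Lambda/r$ to the expectation. The result for $H=F$ now follows from~\eqref{eq:Lbound} and Lemma~\ref{lem:dev}. Replacing $F$ by $f/n$ changes the gap by at most $2U(\*M)$, which Lemma~\ref{lem:dev} also bounds. The last claim follows from $K\le r^2\le K+1$ and $n_t\ge r/4$.
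\end{proof}

Theorems~\ref{thm:hom} and~\ref{thm:het} concern the average node and do not assert consensus. If the minimizer is well separated, increasing the number of consensus rounds afterwards, as in NEAR-DGD$^+$~\cite{berahas}, brings every node to it.

\begin{cor}\textbf{(Exact convergence)}
\label{cor:exact}
Suppose that Assumption~\ref{as:iid} holds, and fix $\nu,\gamma>0$. Run NEAR-DGD$^t$ up to iteration $K$, and use $t(k)$ consensus rounds for $k>K$, where $\sum_{k>K}\beta^{2t(k)}\le\gamma/(LD^2)$. Let $H=f/n$. The following holds with probability at least $1-16L\epsilon_K/(\nu\gamma)$. If some $x^\star\in\mB$ satisfies
\[
H(x)\ge H(x^\star)+\tfrac\nu2\|x-x^\star\|^2\quad\text{on }\mB,
\]
and all other critical points of $H$ in $\mB$ have value at least $H(x^\star)+\gamma$, then $x_{i,k}\to x^\star$ for every node $i$.
\end{cor}
\begin{proof}
By Markov's inequality, with the stated probability the average optimality gap at iteration $K$ is at most $\nu\gamma/(16L)$. In that case $\frac1n\sum_i\|x_{i,K}-x^\star\|^2\le\gamma/(8L)$. Since $\nabla H(x^\star)=0$ by Lemma~\ref{lem:order},
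\[
\bar x_{K+1}-x^\star=\frac1n\sum_i\big(T_i(x_{i,K})-T_i(x^\star)\big).
\]
Thus $\|\bar x_{K+1}-x^\star\|^2\le\gamma/(2L)$, and so $H(\bar x_{K+1})\le H(x^\star)+\gamma/4$.

For $k>K$ we have $\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2\le\beta^{2t(k)}D^2$. The mean therefore takes a gradient step on $H$ with a gradient error of norm at most $LD\beta^{t(k)}$. As $\alpha L<1$,
\[
H(\bar x_{k+1})\le H(\bar x_k)-\frac\alpha2\|\nabla H(\bar x_k)\|^2+\frac{LD^2}2\beta^{2t(k)} .
\]
Summing shows that $\nabla H(\bar x_k)\to0$ and $H(\bar x_k)\le H(x^\star)+3\gamma/4$ for all $k>K$. The only possible limit point of $\{\bar x_k\}$ is thus $x^\star$, and the disagreement tends to zero.
\end{proof}

\section{Examples}
\label{sec:examples}
Assumption~\ref{as:sub} covers smooth functions of the form
\[
\sum_c\psi_c(x_c)+\sum_{c<c'}\psi_{cc'}(x_c-x_{c'}),
\]
where $x_c$ now denotes a coordinate, the $\psi_c$ are arbitrary and the $\psi_{cc'}$ are convex. Such functions arise in denoising with nonconvex losses, and they include the test problem of~\cite{iakovidou}.

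Combinatorial problems are covered as well. Let $V$ be the multilinear extension of a submodular set function on $p$ elements with values in $[-1,1]$. Then $F(x)=V(\sin^2x_1,\dots,\sin^2x_p)$ satisfies Assumptions~\ref{as:sub} and~\ref{as:box} on $[0,\pi/2]^p$ with $L=4p$, and $F^\star$ is the minimum of the set function. Every vertex of this box is a critical point, so without communication no node would ever move. Given gradients of $V$, which are explicit for cut functions, Theorem~\ref{thm:hom} solves the problem to accuracy $\epsilon$ with a number of nodes and iterations polynomial in $p/\epsilon$.

The next result compares NEAR-DGD$^t$ with centralized gradient descent and with its own well-mixed regime.

\begin{prop}\textbf{(Exponential separation)}
\label{prop:sep}
For every even $p$ there is a function $F$ on $[-1,1]^p$, with only nondegenerate critical points, that satisfies Assumptions~\ref{as:sub} and~\ref{as:box} with $L=11$ and has the following properties when $f_i=F$ and $\alpha=1/22$.

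$(i)$ With $t$ as in Theorem~\ref{thm:hom} and $N$ a sufficiently large absolute constant, the average optimality gap of NEAR-DGD$^t$ is at most $p/60$ for all $k\ge N$.

$(ii)$ Gradient descent started anywhere on the segment from $a$ to $b$ has gap at least $p/15$ at every iteration.

$(iii)$ Gradient descent started uniformly at random in the box ever attains a gap below $p/30$ with probability at most $e^{-p/8}$.

$(iv)$ If $\beta^t\sqrt n<1/20$, then all nodes of NEAR-DGD$^t$ converge to a local minimizer with gap $2p/15$.
\end{prop}
\begin{proof}
Let $\psi'(u)=(u^2-1)(u-\frac1{20})(u+2)$. On $[-1,1]$ we have $|\psi''|\le11$, the points $\pm1$ are local minimizers, and $\psi(-1)-\psi(1)=2/15$. Set $u_c=x_c$ for $c\le p/2$ and $u_c=-x_c$ otherwise, and let $F(x)=\sum_c\psi(u_c)$. Since $LD^2=44p$, Theorem~\ref{thm:hom} gives $(i)$.

The map $u\mapsto u-\alpha\psi'(u)$ is increasing, and its orbits from $[-1,1/20)$ decrease to $-1$. Under gradient descent, a coordinate that starts with $u_c\le0$ therefore contributes at least $2/15$ to the gap forever. On the segment from $a$ to $b$, at least $p/2$ coordinates are of this kind, which gives $(ii)$. For a uniform start, their number is below $p/4$ with probability at most $e^{-p/8}$ by Hoeffding's inequality, which gives $(iii)$.

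In $(iv)$, the initial points have mean zero, so all entries of $\*x_0$ have absolute value less than $1/20$. For each $c$, the maximum of $u_c$ over the nodes is then dominated by a scalar orbit that converges to $-1$.
\end{proof}

Finally, the term $r/N$ in~\eqref{eq:main} cannot be removed. Take $F(x)=(1-x^2)^2$ on $[-1,1]$. The iterates are antisymmetric about the middle of the path. By the proof of Lemma~\ref{lem:slow}, they change by at most $8/r$ from one layer to the next. For $r\ge16$, at least $r/16$ layers therefore lie in $[-1/2,1/2]$ at every iteration, and the average gap is at least $9r/(256N)$. The rate $N^{-1/2}$ is thus sharp for the value of $t$ used in Theorem~\ref{thm:hom}.

\section{Conclusion}
\label{sec:conclusion}
The number of consensus rounds in NEAR-DGD affects which minimum the network finds, in addition to the accuracy and the cost of finding it. On long, layered networks with submodular objectives, an intermediate value of $t$ leads to approximate global minimizers in polynomial time, while a very large value can lead to the worst local minimizer. Our results require the two-corner initialization and a network whose length grows polynomially with the desired precision, and we have not optimized the constants. We do not know whether the heterogeneous rate $N^{-1/5}$ can be improved, or which irregular networks admit a similar guarantee.

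\end{document}
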